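# ASYMPTOTICALLY SHARP WASSERSTEIN STABILITY FOR BINARY MOLECULAR CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tables that record which genes are active in which cell types contain errors, so it matters how far a statistic of such a table can be moved by noise. Fung, Carrière and Blumberg introduced the *partition cardinality* and *partition entropy* of a binary table with $N$ rows, both computed from $k$ randomly sampled columns. They proved that a perturbation of Wasserstein size $w$ changes each statistic by at most about $kw$.

We determine the largest possible change asymptotically, uniformly over the nontrivial range $0<w\le 1/2$. For partition cardinality it is $\frac{2^k}{N}\left(1-\exp\left(-N2^{-k}(1-(1-w)^k)\right)\right)$, with relative error $O(\log^2k/k+1/N)$. For partition entropy it is an explicit binomial average, with relative error $O(1/\log N)$. We also show that no binary table has partition cardinality more than $1+O(\log k/k)$ times that of the fair-coin null model. As a by-product, the shattering constants of Alon, Sivashankar and Zhu converge to $e$.

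## 1. INTRODUCTION

How well does a family of genes tell cell types apart? The data behind this question form a binary matrix, or *codebook*, with a row for each of $N$ cell types and a column for each gene. A single wrong entry can decide whether all rows are distinct, so a useful answer has to be quantitative.

[Fung et al., 2024] proposed to sample $k$ columns, group the rows that agree on them, and average the normalized cardinality or entropy of the resulting partition. This gives two statistics $\mathfrak z$ and $\mathfrak h$ with values in $[0,1]$. Their main theorem [Fung et al., 2024, Theorem 6] states that two codebooks at Wasserstein distance $w$ satisfy

$$|\mathfrak z(E,k)-\mathfrak z(E',k)|\le kw,\qquad |\mathfrak h(E,k)-\mathfrak h(E',k)|\le \Big(1+\frac1{\log N}\Big)kw. \tag{1}$$

These bounds carry no information once $w\ge1/k$. Our aim is to find the true worst case at every noise level. We prove the following results for binary codebooks:

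1. The worst-case change in partition cardinality equals an explicit function $\Psi(N,k,w)$, up to an absolute constant factor always, and up to a factor $1+o(1)$ as $N,k\to\infty$ (theorem 5(a)).
2. The worst-case change in partition entropy equals an explicit function $\Theta(N,k,w)$, up to a factor $1+O(1/\log N)$ (theorem 5(b)).
3. As $k\to\infty$, independent fair bits asymptotically maximize partition cardinality, uniformly in $N$ (theorem 3).
4. As $N\to\infty$, independent bits asymptotically maximize partition entropy at each level of sparsity (corollary 7).

The main difficulty is the upper bound in the first result when the number of corrupted rows is comparable to $2^k$. One has to show that corrupted rows must collide about as often as independent random words do, however the codebook and the noise are designed.

**Related work.** We know of no later refinement of (1). For entropy, the classical continuity bound that comes from Fano's inequality (see [Polyanskiy and Wu, 2016, Section 4.1]) can be applied to the distribution of a random row. It gives $kh(w)/\log N$, where $h$ is the binary entropy function. Our bound is never larger, and it has a strictly smaller limit in the regime of corollary 8(c). It uses truncated self-information, a standard device of information-spectrum methods [Han, 2003].

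The closest work on cardinality concerns the largest probability that $k$ sampled columns display all $2^k$ words. [Das and Mészáros, 2018] found it for $N=2^k$. [Alon et al., 2025] studied larger $N$, where their upper bounds come from reduction to $k=2$ or to $N=2^k$. We improve these for large $k$ and $N/2^k$ in section 4.2. Our proofs use the principle that a set contained in many independent copies of a random set tends to be contained in another copy. This is the idea of dependent random choice [Fox and Sudakov, 2011], and [Hunter et al., 2026] use a form of it for disjointness problems. To obtain the sharp constant we combine it with complementation symmetry and random thinning.

## 2. TWO EXPLICIT FUNCTIONS DESCRIBE THE WORST-CASE EFFECT OF NOISE

Throughout, $N\ge2$ and logarithms are natural unless a base is shown. This includes the logarithm in (1). All proofs are in the appendix.

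**2.1. The statistics and their moduli of continuity.** For a binary matrix $X$ with $N$ rows, let $n(X)$ be the number of distinct rows, and let $H(X)$ be the Shannon entropy of a uniformly chosen row.

**Definition 1** ([Fung et al., 2024]). Let $\mu$ be a probability measure on $\{0,1\}^N$, and let $X$ have $k$ independent columns with law $\mu$. The *partition cardinality* and *partition entropy* of $\mu$ are

$$\mathfrak z(\mu,k)=\frac{\mathbb E\,n(X)}{N},\qquad \mathfrak h(\mu,k)=\frac{\mathbb E\,H(X)}{\log N}.$$

A codebook $E$ is identified with the empirical measure of its columns.

The distance $W_1(\mu,\nu)$ is the minimum, over couplings $(x,y)$ of $\mu$ and $\nu$, of the expected fraction of coordinates in which $x$ and $y$ differ.

**Definition 2.** The *modulus of continuity* of $\mathfrak z$ is

$$\omega_{\mathfrak z}(N,k,w)=\sup\{|\mathfrak z(\mu,k)-\mathfrak z(\nu,k)| : W_1(\mu,\nu)\le w\},$$

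and $\omega_{\mathfrak h}$ is defined in the same way.

For $w>0$, the suprema do not change if we allow only codebooks, with repeated columns permitted. To see this, move $\nu$ slightly towards $\mu$ and then approximate both measures by measures with rational weights.

Both moduli are constant for $w\ge1/2$. Indeed, in any coupling we may complement $y$ whenever it differs from $x$ in more than half of the coordinates, and this changes no partition. We therefore assume $0<w\le1/2$.

**2.2. Comparison with the null model.** Let $\rho_w$ be the law of $N$ independent Bernoulli($w$) bits. This is the null model of [Fung et al., 2024] in the limit of many genes. For fair bits,

$$\mathfrak z(\rho_{1/2},k)=\frac{2^k}{N}\left(1-(1-2^{-k})^N\right)\ge\frac{2^k}{N}\left(1-e^{-N/2^k}\right).\tag{2}$$

For integers $s\ge1$ and $k\ge2$, set

$$a_s=-2^s\log(1-2^{-s}),\qquad \kappa_k=\min_{1\le s<k}\frac{ka_s+s}{k-s}.$$

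The logarithmic series gives $1\le a_s\le1+2^{-s}$. Taking $s=\lceil\log_2k\rceil$ shows that $\kappa_k=1+O(\log k/k)$.

**Theorem 3.** *For every probability measure $\mu$ on $\{0,1\}^N$ and every $k\ge2$,*

$$\mathfrak z(\mu,k)\le\frac{2^k}{N}\left(1-e^{-\kappa_kN/2^k}\right)\le\kappa_k\,\mathfrak z(\rho_{1/2},k).$$

[Fung et al., 2024] use $k\approx\log_2N$ as a guide for choosing $k$, because the null value is then about $1-1/e$, well inside $[0,1]$. Theorem 3 shows that for $N=2^k\to\infty$, this value is asymptotically the largest that any codebook can reach. The bound also has content for small tables. With the $118$ neuron classes of *C. elegans*, every gene family has $\mathfrak z(E,7)<0.88$.

*Remark 4.* The binary alphabet matters. Following the linear construction of [Das and Mészáros, 2018], index the rows by $\mathbb F_4^k$ and take all linear functionals as columns. Then $k$ random columns separate all rows with probability $\prod_{j\le k}(1-4^{-j})>2/3$. Independent uniform entries give partition cardinality only $1-1/e+o(1)$.

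**2.3. Sharp Wasserstein stability.** Let $R$ be a Binomial$(k,w)$ variable and put $\pi_r=w^r(1-w)^{k-r}$. Define

$$\tau=1-(1-w)^k,\qquad \Psi(N,k,w)=\frac{2^k}{N}\left(1-e^{-N\tau/2^k}\right),$$

$$\Theta(N,k,w)=\frac{\mathbb E\min\{1+\log N,\ \log(1/\pi_R)\}}{\log N},\qquad \eta_N=\frac{\log(1+e)}{1+\log N}<0.78 .$$

Our main result is the following.

**Theorem 5.** *Let $N\ge2$, $k\ge1$ and $0<w\le1/2$.*

*(a) There is an absolute constant $C$ such that, if $k\ge2$,*

$$\left(1-\frac1N-\frac{C\log^2k}{k}\right)\Psi\ \le\ \omega_{\mathfrak z}(N,k,w)\ \le\ \left(1+\frac{C\log^2k}{k}\right)\Psi.\tag{3}$$

*For all $k\ge1$,*

$$\frac{\Psi}{13}\ \le\ \omega_{\mathfrak z}(N,k,w)\ \le\ \min\left\{\tau,\frac{2^k}{N}\right\}\ \le\ \frac{e}{e-1}\Psi.\tag{4}$$

*(b) For all $k\ge 1$,*

$$(1-\eta_N)\,\Theta\ \le\ \mathfrak h(\rho_w,k)\ \le\ \omega_{\mathfrak h}(N,k,w)\ \le\ \min\left\{\Theta,\ \Big(1+\frac1{\log N}\Big)\tau\right\}.$$

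Since $\tau\le kw$, with strict inequality for $k\ge2$, the theorem implies both parts of (1) and improves them for every $k\ge2$. For example, take $N=118$, $k=10$ and $w=0.1$. Both bounds in (1) are at least $1$, whereas theorem 5 gives $0.66$ for cardinality and $0.65$ for entropy.

*Remark 6.* Suppose $k<N$ and $w\le1/N$. Let $\nu=\delta_0$, and let $\mu$ give mass $w$ to each standard basis vector and the remaining mass to $0$. The nonzero rows of $X$ are then distinct and some row is zero, so $\omega_{\mathfrak z}=\tau$ exactly. Letting $w\to0$ shows that the constant $k$ in the first part of (1) cannot be lowered. An improvement therefore has to be nonlinear in $w$.

## 3. INDEPENDENT ENTRIES NEARLY MAXIMIZE ENTROPY AT A GIVEN SPARSITY

The *effective sparsity* of a codebook is the proportion of its entries that equal the more common symbol. [Fung et al., 2024, Section 4] observed in simulations of the null model that partition entropy falls as sparsity grows. The same constraint applies to every codebook.

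**Corollary 7.** *If a binary codebook $E$ has effective sparsity $1-w$, where $0<w\le1/2$, then for all $k\ge1$,*

$$\mathfrak h(E,k)\le\Theta(N,k,w)\le\frac{\mathfrak h(\rho_w,k)}{1-\eta_N}.$$

As $N\to\infty$, the null curve of entropy against sparsity is thus an asymptotic upper envelope for all gene families.

## 4. APPLICATIONS

**4.1. The two statistics tolerate different amounts of noise.** Write $h(w)=-w\log w-(1-w)\log(1-w)$.

**Corollary 8.** *Fix $\lambda>0$.*

*(a) If $N=2^k\to\infty$ and $kw\to\lambda$, then $\omega_{\mathfrak z}\to1-\exp(-(1-e^{-\lambda}))$ and $\omega_{\mathfrak h}\to0$.*

*(b) If $N=2^k\to\infty$ and $w\in(0,1/2]$ is fixed, then $\omega_{\mathfrak z}\to1-1/e$ and $\omega_{\mathfrak h}\to h(w)/\log2$.*

*(c) If $N\to\infty$, $w=N^{-a}$ for a fixed $a\in(0,1)$, and $kw\to\lambda$, then $\omega_{\mathfrak h}\to\mathbb E\min\{1,aP_\lambda\}$, where $P_\lambda$ is Poisson with mean $\lambda$.*

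In case (a), the bounds (1) give $\lambda$ for both statistics, and counting corrupted rows gives $1-e^{-\lambda}$. In case (c), the limit is strictly below both $1-e^{-\lambda}$ and the Fano bound $a\lambda$.

**4.2. The shattering constants converge to $e$.** Let $c(N,k)$ be the maximum over $\mu$ of the probability that all $2^k$ words occur as rows of $X$. [Alon et al., 2025, Section 5.2] show that for each $k\ge2$ there is a constant $\beta_k$ with

$$1-c(\lfloor b2^k\rfloor,k)=\beta_k^{-(1+o(1))b}\qquad(b\to\infty),$$

and that $e<\beta_k\le16$. Theorem 3 closes this gap as $k\to\infty$.

**Corollary 9.** *For $k\ge2$ and $N\ge2^k$, we have $c(N,k)\le1-e^{-\kappa_kN/2^k}$. Consequently $\beta_k\le e^{\kappa_k}$ and $\lim_{k\to\infty}\beta_k=e$.*

## 5. DISCUSSION

The bounds (1) treat the two statistics almost identically, but their worst cases differ. When $k=\log_2N$ is large, an error rate of order $1/k$ can move partition cardinality by a constant, and any fixed error rate can move it across asymptotically its whole attainable range. Partition entropy moves by at most $h(w)/\log2$ in the same setting.

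These are worst-case statements, and a particular codebook may be much more stable. The pairs that nearly attain the bound for cardinality have many repeated rows, which the noise splits apart.

We have not found the exact moduli for all finite $N$ and $k$. The constant $C$ given by our proof is large, so for small $k$ the useful cardinality bounds are (4) and theorem 3. We do not know the optimal order of the error terms in (3) or in theorem 3.

## APPENDIX A. PROOFS

We write $[m]=\{1,\dots,m\}$ and use the convention $0^0=1$. For $x\ge0$ and $0\le\lambda\le1$ we have the elementary inequalities

$$1-e^{-\lambda x}\ge\lambda(1-e^{-x}),\qquad 1-e^{-x}\ge\frac{x}{1+x}.\tag{5}$$

**A.1. Proof of theorem 3.** Let $X$ be as in definition 1, and let $v\in\{0,1\}^k$ be uniform and independent of $X$. Define

$$A_j=\{i\in[N]:X_{ij}=v_j\},\qquad B_t=A_1\cap\dots\cap A_t,\qquad p(S)=\mathbb P(S\subseteq A_1).$$

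The sets $A_j$ are independent and identically distributed. Each has the same law as its complement, because $v_j$ is a fair bit. The word $v$ is a row of $X$ exactly when $B_k\ne\emptyset$, so

$$\mathbb E\,n(X)=2^k\,\mathbb P(B_k\neq\emptyset).\tag{6}$$

The symmetry under complementation lets us turn disjointness into containment.

**Lemma 10.** *Let $B$ be a random subset of $[N]$, and let $K$ contain each element of $[N]$ independently with probability $\alpha\in(0,1]$. Suppose that $B$, $K$ and $A_j$ are independent, and put $T=K\cap B$. Then*

$$\mathbb E(1-\alpha)^{|B\cap A_j|}=\mathbb E\,p(T),\qquad \mathbb E(1-\alpha/2)^{|B|}=\mathbb E\,2^{-|T|}.$$

*Proof.* The first expectation equals $\mathbb P(T\cap A_j=\emptyset)=\mathbb P(T\subseteq[N]\setminus A_j)$. The set $[N]\setminus A_j$ is independent of $T$ and has the law of $A_1$, which proves the first identity. For the second, condition on $B$. Each element of $B$ contributes to $2^{-|T|}$ an independent factor with mean $1-\alpha/2$. $\square$

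*Proof of theorem 3.* Put $c=N/2^k$ and

$$F_t=\mathbb E(1-2^{t-k})^{|B_t|}\qquad(1\le t\le k),$$

so that $F_k=\mathbb P(B_k=\emptyset)$. We show that $(e^{-c}F_t)^{1/t}$ is nondecreasing in $t$.

Fix $t<k$, and apply lemma 10 with $B=B_t$, $j=t+1$ and $\alpha=2^{t+1-k}$. Writing $q(S)=\mathbb P(T=S)$, we obtain

$$F_{t+1}=\sum_{S\subseteq[N]}q(S)p(S),\qquad F_t=\sum_{S\subseteq[N]}q(S)2^{-|S|}.$$

We have $q(S)\le\mathbb P(S\subseteq T)=\alpha^{|S|}p(S)^t$. Applying this to the factor $q(S)^{1/(t+1)}$ gives

$$q(S)2^{-|S|}\le\big(q(S)p(S)\big)^{t/(t+1)}\big(2^{-k|S|}\big)^{1/(t+1)}.$$

Since $\sum_S2^{-k|S|}=(1+2^{-k})^N\le e^c$, Hölder's inequality yields $F_t^{t+1}\le e^cF_{t+1}^t$. This is the claimed monotonicity.

Now let $1\le s<k$. Since $\mathbb E|B_{k-s}|=2^sc$, Jensen's inequality gives $F_{k-s}\ge(1-2^{-s})^{2^sc}=e^{-a_sc}$. Therefore

$$F_k\ge e^c\left(e^{-(1+a_s)c}\right)^{k/(k-s)}=\exp\left(-\frac{ka_s+s}{k-s}\,c\right).$$

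Optimizing over $s$ and using (6) proves the first inequality of the theorem. The second follows from (2) and from (5) with $\lambda=1/\kappa_k$. $\square$

**A.2. Proof of theorem 5(a): upper bounds.** Suppose $W_1(\mu,\nu)\le w$. Draw $k$ independent pairs of columns from an optimal coupling, and let $X$ and $Y$ be the resulting matrices. By symmetry it suffices to bound $\mathfrak z(\mu,k)-\mathfrak z(\nu,k)$ from above. Put

$$D_j=\{i:X_{ij}\ne Y_{ij}\},\qquad D=D_1\cup\dots\cup D_k,\qquad w_i=\mathbb P(i\in D_1),\qquad\theta=\frac{N\tau}{2^k}.$$

The average of the $w_i$ is at most $w$. By concavity and monotonicity,

$$\mathbb E|D|=\sum_i\left(1-(1-w_i)^k\right)\le N\tau.\tag{7}$$

Take $v$ uniform and independent of $(X,Y)$, and define $A_j$, $B_t$ and $p$ as in A.1. The pairs $(A_j,D_j)$ are independent and identically distributed. Moreover, for every row $i$ and every $J\subseteq[k]$,

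$$\mathbb P\Big(i\in\bigcap_{j\in J}A_j\ \Big|\ X,Y\Big)=2^{-|J|}.\tag{8}$$

A word that occurs in $X$ but not in $Y$ must occur in a row of $X$ indexed by $D$. Hence

$$\mathfrak z(\mu,k)-\mathfrak z(\nu,k)\le\frac{2^k}{N}\,\mathbb P(D\cap B_k\ne\emptyset).\tag{9}$$

By (7) and (8), this probability is at most $\min\{\theta,1\}$, which is at most $\frac e{e-1}(1-e^{-\theta})$. This proves the upper bounds in (4).

For (3) we cannot apply theorem 3 to the rows in $D$, because $D$ depends on the sampled columns. The next lemma handles this dependence.

**Lemma 11.** *Let $1\le m<k$ and $D'=D_1\cup\dots\cup D_m$. For $m\le t\le k$, set $G_t=\mathbb E(1-2^{t-k})^{|D'\cap B_t|}$. Then*

$$G_{t+1}\ge G_t-\frac{160\,\theta}{m}\qquad(m\le t<k).$$

*Proof.* The set $D'\cap B_t$ is independent of $A_{t+1}$. Apply lemma 10 with $\alpha=2^{t+1-k}$ and $T=K\cap D'\cap B_t$. Since $p(\emptyset)=1$, we get

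$$G_t-G_{t+1}=\mathbb E\big[2^{-|T|}-p(T)\big]\le\sum_{r\ge1}2^{-r}d_r,\qquad d_r=\mathbb E\big[(1-2^rp(T))_+\,\mathbf 1_{\{|T|=r\}}\big].$$

We will show that

$$d_r\le\frac{4r(r+1)^2\theta}{m}.\tag{10}$$

This suffices, because $\sum_{r\ge1}r(r+1)^22^{-r}=40$.

By (7) and (8), $\mathbb E|T|\le\alpha2^{-t}N\tau=2\theta$. If $r\ge m$, Markov's inequality gives $d_r\le2\theta/m$, so (10) holds.

Suppose $r<m$, and let $\ell=\lfloor m/(r+1)\rfloor$, so that $\ell\ge m/(2(r+1))$. Fix $r+1$ disjoint subsets of $[m]$ of size $\ell$, and call them *blocks*. For each block $I$, define

$$U_I=K\cap\Big(\bigcup_{j\in[m]\setminus I}D_j\Big)\cap\bigcap_{j\in[t]\setminus I}A_j.$$

This set is independent of $(A_j)_{j\in I}$. By (7) and (8),

$$\mathbb E|U_I|\le\alpha2^{\ell-t}N\tau=2^{\ell+1}\theta.$$

Suppose $|T|=r$. For each $i\in T$, choose a column $j\in[m]$ with $i\in D_j$. At most $r$ columns are chosen, so some block $I$ contains none of them. For that block, $T\subseteq U_I\cap\bigcap_{j\in I}A_j$.

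Fix $x\ge0$, and call a set $S$ *bad* if $|S|=r$ and $p(S)\le2^{-r}e^{-x}$. For a fixed block $I$, condition on $U_I$. By a union bound, the probability that some bad subset of $U_I$ lies in every $A_j$ with $j\in I$ is at most

$$\min\left\{1,\ |U_I|^r2^{-r\ell}e^{-x\ell}\right\}\le|U_I|\,2^{-\ell}e^{-x\ell/r}.$$

Here we used $\min\{1,y^r\}\le y$ for $y\ge0$. Taking expectations and summing over the blocks gives

$$\mathbb P\big(|T|=r,\ 2^rp(T)\le e^{-x}\big)\le2(r+1)\theta\,e^{-x\ell/r}.$$

Finally, $(1-y)_+=\int_0^\infty e^{-x}\mathbf 1_{\{y\le e^{-x}\}}\,dx$ for $y\ge0$. Therefore

$$d_r\le2(r+1)\theta\int_0^\infty e^{-x\ell/r}dx=\frac{2r(r+1)\theta}{\ell}\le\frac{4r(r+1)^2\theta}{m}.\qquad\square$$

*Proof of the upper bound in (3).* For $2\le k\le5$, the bound follows from (4) once $C$ is large enough. Let $k\ge6$, $s=\lceil\log_2k\rceil$ and $m=k-s$. Then $m\ge k/2$.

Since $\mathbb E|D'\cap B_m|\le2^s\theta$, Jensen's inequality gives

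$$G_m\ge e^{-a_s\theta}\ge e^{-\theta}-(a_s-1)\theta\ge e^{-\theta}-\theta/k.$$

Applying lemma 11 $s$ times, we obtain

$$\mathbb P(D'\cap B_k=\emptyset)=G_k\ge e^{-\theta}-\frac{(1+320s)\theta}{k}.$$

The probability that row $i$ is first corrupted in column $j$ is $w_i(1-w_i)^{j-1}$, which is nonincreasing in $j$. Hence $\mathbb E|D\setminus D'|\le(s/k)\,\mathbb E|D|$. By (7) and (8), the set $D\setminus D'$ meets $B_k$ with probability at most $s\theta/k$. Substituting in (9) gives

$$\omega_{\mathfrak z}\le\Psi+\frac{322\,s}{k}\,\tau.$$

If $\theta\le\log k$, then (5) gives $\tau\le(1+\theta)\Psi\le(1+\log k)\Psi$, and the bound follows. If $\theta>\log k$, we use instead $\omega_{\mathfrak z}\le2^k/N\le\Psi/(1-1/k)$. $\square$

**A.3. Proof of theorem 5(a): lower bounds.** Write $\tau(u)$, $\theta(u)$ and $\Psi(u)$ for the quantities above with $w$ replaced by $u$. All three are continuous and increasing in $u$, and vanish at $0$.

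**Lemma 12.** *Let $0<u\le w$, $b=\lfloor1/u\rfloor+1$ and $g=\lceil N/b\rceil$. Then*

$$\omega_{\mathfrak z}(N,k,w)\ge(1-2^{-k})^g\left(1-\frac gN\right)\Psi(u).$$

*Proof.* Divide the rows into $g$ nonempty groups of sizes $b_1,\dots,b_g\le b$, and mark one row in each group. Generate a column $y$ by giving all rows of a group the same fair bit, independently across groups. Obtain $x$ from $y$ by flipping at most one unmarked row in each group, each unmarked row being chosen with probability $u$. This is possible because $(b-1)u\le1$. The choices are independent across groups and independent of $y$. The laws $\mu$ of $x$ and $\nu$ of $y$ satisfy $W_1(\mu,\nu)\le u$.

Form $X$ and $Y$ from $k$ independent copies of $(x,y)$. A fixed word is absent from $Y$ with probability $(1-2^{-k})^g$.

Let $J_a$ be the number of rows of group $a$ that are flipped at least once, so that $\mathbb EJ_a=(b_a-1)\tau(u)$. The error vectors of these rows are nonzero and have disjoint supports. Together with the marked row, the group therefore displays exactly $1+J_a$ distinct words in $X$. This set of words is the translate of the set of error vectors by an independent uniform word. It thus contains a fixed word with probability $(1+\mathbb EJ_a)/2^k$.

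The groups are independent, so a fixed word is absent from $X$ with probability

$$\prod_{a=1}^g\left(1-2^{-k}-\frac{(b_a-1)\tau(u)}{2^k}\right)\le(1-2^{-k})^g\,e^{-(1-g/N)\theta(u)}.$$

Summing over the $2^k$ words gives

$$\mathbb E\,n(X)-\mathbb E\,n(Y)\ge2^k(1-2^{-k})^g\left(1-e^{-(1-g/N)\theta(u)}\right).$$

The lemma now follows from (5). $\square$

*Proof of the lower bound in (4).* Take the largest $u\le w$ with $\theta(u)\le1$. Either $u=w$ or $\theta(u)=1$, so $\Psi(u)\ge(1-1/e)\Psi(w)$.

Since $N/b\le Nu\le N\tau(u)\le2^k$, we have $g\le2^k$, and hence $(1-2^{-k})^g\ge1/4$. Since $u\le1/2$, we have $b\ge3$, and hence $g\le\lceil N/3\rceil\le N/2$. Lemma 12 gives $\omega_{\mathfrak z}\ge\frac18(1-1/e)\Psi\ge\Psi/13$. $\square$

*Proof of the lower bound in (3).* Take the largest $u$ satisfying

$$u\le w,\qquad u\le\frac{\log k}{k},\qquad\theta(u)\le\log k.$$

One of these is an equality, and in each case $\Psi(u)\ge(1-1/k)\Psi(w)$:

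- If $u=w$, this is immediate.
- If $u=\log k/k$, then $\tau(u)\ge1-1/k\ge(1-1/k)\tau(w)$, and (5) applies.
- If $\theta(u)=\log k$, then $\Psi(u)=(1-1/k)2^k/N$.

Next, $g\le Nu+1$, and (5) gives $\tau(u)\ge1-e^{-ku}\ge ku/(1+\log k)$. It follows that

$$\frac gN\le\frac1N+\frac{\log k}{k},\qquad\frac g{2^k}\le2^{-k}+\frac{(1+\log k)\log k}{k}.$$

Lemma 12 gives $\omega_{\mathfrak z}\ge(1-g2^{-k}-g/N-1/k)\Psi$, which is the required bound. $\square$

**A.4. Proof of theorem 5(b).** Put $L=\log N$. We begin with a bound for a single matrix.

**Lemma 13.** *Let $Z$ be a binary matrix with rows $Z_1,\dots,Z_N\in\{0,1\}^k$, and let $\pi$ be any probability distribution on $\{0,1\}^k$. With the convention $\log(1/0)=\infty$,*

$$H(Z)\le\frac1N\sum_{i=1}^N\min\left\{1+L,\ \log\frac1{\pi(Z_i)}\right\}.$$

*Proof.* Let $P$ be the empirical distribution of the rows, and let $z$ lie in its support. The inequality $\log y\le y-1$ and the bound $P(z)\ge1/N$ give, respectively,

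$$P(z)\log\frac1{P(z)}\le P(z)\log\frac1{\pi(z)}+\pi(z)-P(z),$$

$$P(z)\log\frac1{P(z)}\le P(z)(1+L)+\pi(z)-P(z).$$

Take the smaller bound for each $z$ and sum over the support. The terms $\pi(z)-P(z)$ sum to at most $0$. $\square$

*Proof of the upper bounds.* Let $X$, $Y$, $D$ and $w_i$ be as in A.2, and let $Z=X+Y \pmod 2$. Each row of $X$ is determined by the corresponding rows of $Y$ and $Z$, and the same holds with $X$ and $Y$ exchanged. Subadditivity of entropy therefore gives $|H(X)-H(Y)|\le H(Z)$.

Lemma 13 with $\pi=\delta_0$ gives $H(Z)\le(1+L)|D|/N$. By (7), $\omega_{\mathfrak h}\le(1+1/L)\tau$.

Now take $\pi(z)=\pi_{|z|}$, where $|z|$ is the number of ones in $z$, and put

$$\varphi(r)=\min\{1+L,\log(1/\pi_r)\},\qquad\Phi(u)=\mathbb E\,\varphi(\mathrm{Bin}(k,u)).$$

Since $w\le1/2$, the function $\log(1/\pi_r)$ is affine and nondecreasing in $r$. Hence $\varphi$ is nondecreasing and concave. The same is true of $\Phi$, because $\Phi'$ is $k$ times an average of first differences of $\varphi$, and $\Phi''$ is $k(k-1)$ times an average of second differences (or zero if $k=1$).

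The weight $|Z_i|$ has law $\mathrm{Bin}(k,w_i)$. Lemma 13 and Jensen's inequality give

$$\mathbb E\,H(Z)\le\frac1N\sum_i\Phi(w_i)\le\Phi(w)=L\,\Theta.\qquad\square$$

*Proof of the lower bounds.* We have $W_1(\rho_w,\delta_0)=w$ and $\mathfrak h(\delta_0,k)=0$, so $\omega_{\mathfrak h}\ge\mathfrak h(\rho_w,k)$.

Let $X$ have independent Bernoulli($w$) entries. Let $R$ be the weight of its first row, and let $M$ be the number of rows equal to the first row. By symmetry, $\mathbb EH(X)=\mathbb E\log(N/M)$. Given the first row, $M$ has mean $1+(N-1)\pi_R$. Jensen's inequality yields

$$\mathbb E\,H(X)\ge\mathbb E\,f\big(\log(1/\pi_R)\big),\qquad f(x)=L-\log\left(1+(N-1)e^{-x}\right).$$

The function $f$ is increasing and concave, with $f(0)=0$ and

$$f(1+L)\ge L-\log(1+1/e)=(1-\eta_N)(1+L).$$

Thus $f(x)\ge(1-\eta_N)\min\{1+L,x\}$ for all $x\ge0$, and so $\mathfrak h(\rho_w,k)\ge(1-\eta_N)\Theta$. $\square$

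**A.5. Proofs of the corollaries.**

*Proof of corollary 7.* The codebook $E$ is at distance $w$ from the constant codebook filled with its more common symbol, and that codebook has partition entropy $0$. Apply theorem 5(b). $\square$

*Proof of corollary 8.* By theorem 5 it suffices to find the limits of $\Psi$ and $\Theta$. When $N=2^k$ we have $\Psi=1-e^{-\tau}$, and $\tau$ tends to $1-e^{-\lambda}$ in (a) and to $1$ in (b).

In (a), $\Theta\le kh(w)/\log N=h(w)/\log2\to0$. In (b), the law of large numbers shows that $\log(1/\pi_R)/\log N$ tends in probability to $h(w)/\log2\le1$. In (c), this ratio equals $aR+O(1/\log N)$, and $R$ tends in distribution to $P_\lambda$. The truncated ratios that define $\Theta$ are uniformly bounded, so their expectations converge to the stated limits. $\square$

*Proof of corollary 9.* By Markov's inequality and theorem 3,

$$\mathbb P\big(n(X)=2^k\big)\le2^{-k}\,\mathbb E\,n(X)\le1-e^{-\kappa_kN/2^k}.$$

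Hence $\beta_k\le e^{\kappa_k}$. The limit follows from $\kappa_k\to1$ and the bound $\beta_k>e$ of [Alon et al., 2025, Proposition 5.4]. $\square$
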